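# Partition of Pairwise QoS Requirements on Trees: Algorithms and a Conditional Approximation Threshold for Downstream Sessions

Claude

*Autonomous unpublished manuscript*

***Abstract*— A delay bound that is common to all pairs of members of a multicast session can be partitioned over the links of a tree at almost optimal cost. We ask what happens when each pair has its own bound. Let $n$ be the number of links, let $D$ be the largest finite bound (delays are integers), and let $\Lambda=\log\log\min\{n,D\}$. For arbitrary non-increasing link costs, a randomized polynomial algorithm meets all bounds at expected cost $O(\Lambda)$ times the optimum.**

**Our main results concern *downstream* sessions, in which the tree is rooted and every bounded path climbs at most one link before descending. For these we obtain the ratio $O(\Lambda/\log\Lambda)$, which is below the integrality gap of the knapsack-cover relaxation. Assuming the Small-Set Expansion Hypothesis, we show that for every large constant $D$ it is NP-hard to achieve a ratio of $c\log\log D/\log\log\log D$, where $c>0$ is an absolute constant. This holds already for downstream sessions with two service levels per link. Under the hypothesis, the dependence on $D$ is thus tight for downstream sessions, and within a factor $O(\log\log\log D)$ of tight in general. If bounds may be exceeded by a factor $1+\epsilon$, the same statements hold with $1/\epsilon$ in place of $D$.**

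## I. Introduction

Suppose that a live event is carried over a fixed tree of leased links, each offered at several delays and prices. Two panelists who talk to each other need a delay of 120 msec, while a listener who submits an occasional question can accept 400 msec. Imposing the strictest requirement on everyone wastes money. One would rather give each pair its own bound, and buy the cheapest link guarantees that meet all the bounds.

Such sessions often have a direction. In a distribution tree, a regional studio is attached to a router by an access link and serves the receivers below that router. We call a session *downstream* if all its bounded paths have this form. It may have any number of sources, at any depths.

Lorenz, Orda and Raz [1] solved the many-to-many problem for one common bound, extending work on a single source [2]. Their fully polynomial approximation schemes summarize a sub-tree by one number, its depth. With pairwise bounds one number no longer suffices. We study how well the problem can then be approximated.

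We know of no earlier study of this question, but several results apply to it. The problem contains multicut in trees, and hence vertex cover [3]. It reduces to a covering integer program, which gives the ratio $O(\log n)$ [4]. If delays may be exceeded by a factor $1+\epsilon$, threshold rounding in the style of [5] gives the ratio $O(1/\epsilon)$. When the tree is a path, a constant ratio follows from the work of Li [6].

Chakrabarty, Grant and Könemann [7] reduced capacitated covering to covering with priorities. Chan *et al.* [8], extending Varadarajan's quasi-uniform sampling [9], obtained a constant ratio for the transposed problem, in which paths cover links. All of [4] and [6]–[8] treat capacities through the knapsack-cover relaxation [10].

Our results are listed below. The lower bounds assume the Small-Set Expansion Hypothesis (SSEH) [11].

| Sessions | Ratio achieved | Hardness, for large constant $D$ or $1/\epsilon$ |
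|---|---|---|
| Arbitrary | $O(\Lambda)$ | $\Omega(\Lambda/\log\Lambda)$ |
| Downstream | $O(\Lambda/\log\Lambda)$ | $\Omega(\Lambda/\log\Lambda)$ |

Here $\Lambda=\log\log\min\{n,D\}$ for strict bounds, and $\Lambda=\log\log\min\{n,1/\epsilon\}$ for bounds relaxed by a factor $1+\epsilon$. In particular, under SSEH every constant ratio is NP-hard for strict bounds.

The dependence on $n$ in the first algorithm is what quasi-uniform sampling would lead one to expect, and we do not claim it as new. The main contributions are the hardness result and the algorithm that matches it. The knapsack-cover relaxation has gap $\Omega(\Lambda)$ even on downstream sessions, so this algorithm needs a stronger relaxation.

Section II defines the problem and Section III develops the rounding tools. The algorithms appear in Section IV and the lower bound in Section V. Section VI lists what remains open.

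## II. Preliminaries

### A. Terminology

We are given a tree $T$ with $n$ links. Link $l$ has a non-increasing cost function $c_l(d)$, given by a table of working points or by an oracle. Delays and finite costs are non-negative integers. A *partition* assigns a delay $d_l$ to each link and costs $\sum_l c_l(d_l)$.

We identify a pair of members with the path $P$ between them. Some pairs have an integer bound $D_P$, and $D$ is the largest such bound. We root $T$ and call a path *vertical* if one end is an ancestor of the other. Every path is the union of two vertical *legs*, one of which may be empty. Logarithms are to base 2.

### B. Problem Definition

*Problem PPQ (Pairwise Partition of QoS):* Find a cheapest partition such that $\sum_{l\in P}d_l\le D_P$ for every bounded pair $P$.

An instance is *downstream* if every bounded path has a leg with at most one link. For $0<\epsilon\le1/2$, a partition is *$\epsilon$-feasible* if each bounded path $P$ has delay at most $(1+\epsilon)D_P$. Its cost is always compared with the optimum under the strict bounds. Put

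$$\Lambda=\log\log\max\{16,\min\{n,1/\epsilon\}\}.$$

For $\epsilon=1/(D+2)$, an $\epsilon$-feasible partition is feasible, by integrality. It therefore suffices to give algorithms for general $\epsilon$.

We assume that the instance is feasible. Links on no bounded path can be settled separately and contracted, so only delays in $\{0,\dots,D\}$ matter. Every feasible partition pays at least $c_l(D)$ on link $l$. We subtract this amount and assume $c_l(D)=0$.

### C. Upgrades

Let $d_{l,j}=\min\{d:c_l(d)<2^j\}$ for $0\le j\le j_l$, where $j_l\ge1$ is least such that $2^{j_l}$ exceeds all finite values of $c_l$. Replace $l$ by a path of $j_l$ links, called *upgrades*. The $j$-th has *price* $2^j$ and *saving* $d_{l,j-1}-d_{l,j}$.

Let $I$ be the set of upgrades and $N=|I|\ge n$. Write $p_i$ and $s_i$ for prices and savings, $p(x)=\sum_i p_ix_i$, and $s(X)=\sum_{i\in X}s_i$. We call $x(S)=\sum_{i\in S}x_i$ the *mass* of $S$.

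Put $b_P=\sum_{l\in P}d_{l,0}-D_P$. A set $X\subseteq I$ is *feasible* if $s(X\cap P)\ge b_P$ for all bounded $P$. It is *$\epsilon$-feasible* if $s(X\cap P)\ge b_P-\epsilon D_P$ for all bounded $P$.

*Lemma 1:* An $\epsilon$-feasible set yields an $\epsilon$-feasible partition whose cost is at most the price of the set. A feasible partition of cost $C$ yields a feasible set of price at most $4C$.

*Proof:* Given $X$, allocate $d_{l,j}$ to $l$, where $j$ is the largest index bought on $l$, or $0$ if there is none. This saves at least as much as the upgrades bought on $l$, and costs no more.

Conversely, if $2^{j-1}\le c_l(d_l)<2^j$, then $d_l\ge d_{l,j}$. Buy upgrades $1,\dots,j$ at price less than $2^{j+1}\le4c_l(d_l)$. If $c_l(d_l)=0$, buy nothing. ■

### D. Rounding or Cutting

We use the round-or-cut method of [10]. An *$\alpha$-procedure* receives a rational $x\in[0,1]^I$, runs in polynomial time, and deterministically chooses one of two responses:

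- It *cuts*, returning an inequality that holds for all feasible sets but fails for $x$. The encoding length of the inequality is polynomial in that of the instance alone.
- It *accepts*, returning a random $\epsilon$-feasible set of expected price at most $\alpha p(x)$.

*Lemma 2:* An $\alpha$-procedure yields a polynomial algorithm that finds an $\epsilon$-feasible partition of expected cost at most $4\alpha$ times the optimum.

*Proof:* For an integer $B$, run the ellipsoid method [12] on the convex hull of the feasible sets, intersected with $\{p(x)\le B\}$. Use the procedure to separate points of the cube that respect the budget, and stop when it accepts. A run without acceptance proves that no feasible set has price at most $B$. Binary search therefore finds an accepted $x$ with $p(x)$ at most the least price of a feasible set. Apply Lemma 1. ■

## III. Foundations

Fix $x\in[0,1]^I$ and a parameter $\eta\le1/200$ such that $1/\eta$ is an integer.

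### A. Reduction to a Hitting Problem

This step follows the grouping method of [7]. An upgrade $i\in P$ with $s_i>D_P$ belongs to every feasible set. If such an upgrade has $x_i<1$, we cut. Otherwise we buy $A=\{i:x_i>\eta\}$, at price at most $p(x)/\eta$.

For a bounded pair $P$, let $b=b_P-s(A\cap P)$. If $b\le\epsilon D_P$, nothing more is needed for $P$. Otherwise put $h_P=\lceil\log b\rceil$ and define

$$S_P=\{i\in P\setminus A:s_i\ge2^{h_P}\},\qquad \sigma_P(z)=\frac1b\sum_{i\in P\setminus A:\ s_i<2^{h_P}}s_iz_i .$$

Buying one element of $S_P$ satisfies $P$. Every $i\in S_P$ has $s_i\le D_P<b/\epsilon$, so

$$2^{h_P}\le s_i<2^{h_P}/\epsilon. \tag{1}$$

A feasible set $X$ that misses $S_P$ must save $b$ with the smaller upgrades outside $A$. Identifying sets with their indicator vectors, we get

$$\mathbf 1[X\cap S_P=\emptyset]\le\sigma_P(X)\quad\text{for every feasible }X. \tag{2}$$

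Call $P$ *critical* if $b>\epsilon D_P$ and $\sigma_P(x)<10\eta$.

*Lemma 3:* All non-critical pairs with $b>\epsilon D_P$ can be satisfied at expected additional price at most $p(x)/\eta$.

*Proof:* Let $C_h=\{i\notin A:2^h\le s_i<2^{h+1}\}$. Give $i\in C_h$ the interval $(a_i,a_i+x_i/\eta]$, where $\eta a_i$ is the mass of the elements of $C_h$ above $i$. Draw $u$ uniformly from $[0,1)$, and buy $i$ if its interval meets $u+\mathbb Z$. This happens with probability $x_i/\eta\le1$.

Along a vertical path the intervals of $C_h$ are consecutive, and each contains at most one point of $u+\mathbb Z$. So we buy at least $x(C_h\cap P)/\eta-2$ elements of $C_h\cap P$. If $\sigma_P(x)\ge10\eta$, the total saving on $P$ is at least

$$\sum_{0\le h<h_P}2^h\left(\frac{x(C_h\cap P)}{\eta}-2\right)\ge\frac{b\,\sigma_P(x)}{2\eta}-4b\ge b. \qquad ■$$

It remains to hit $S_P$ for every critical pair.

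### B. Rooted Sets

Fix a *ground set* $G\subseteq I\setminus A$, and write $p_G(y)=\sum_{i\in G}p_iy_i$. A *vertical set* consists of the elements of $G$ on a vertical path whose savings are at least some *threshold* $\tau>0$.

A *region* is a connected set of links, and its highest node is its root. A *rooted set* of a region is a vertical set whose path starts at that root and stays in the region. A family of regions has *overlap* $K$ if each link lies in at most $K$ of them. We always take $K\ge1$.

*Lemma 4:* Let $R$ be a region and $y\in[0,1]^G$. Some set of price at most $\sum_{i\in G\cap R}p_iy_i$ hits every rooted set $S$ of $R$ with $y(S)\ge1$. Moreover, a cheapest set hitting a given family of rooted sets of $R$ can be found in polynomial time.

*Proof:* Regard the points of $[0,1)$ as slots. At the root, all slots are held by a dummy of saving zero. On descending through $i\in G$, select slots of measure $y_i$ whose holders have the smallest savings. Give to $i$ those selected slots whose holder has saving less than $s_i$. Each branch continues with its own copy of the slots.

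Let $S$ be the rooted set with threshold $\tau$ that ends at a node $v$. We claim that, at $v$, the slots held with saving at least $\tau$ have measure at least $\min\{1,y(S)\}$. Indeed, passing $i$ leaves this measure unchanged if $s_i<\tau$. Otherwise it raises the measure by $y_i$ or brings it to 1.

Choose a uniform slot and buy every element that ever holds it. Element $i$ is bought with probability at most $y_i$, and almost surely all the required sets are hit. This proves the first claim. The second follows by dynamic programming, with the largest saving bought above a node as the state. ■

The next lemma is a sample-and-repair argument in the spirit of [13]. It allows arbitrary correlations within a sample.

*Lemma 5:* Let $0<\phi<1/3$ and $y\in[0,\phi]^G$. Let $Y\subseteq G$ be a random set with $\Pr[i\in Y]\le y_i$. Consider a family of rooted sets in regions of overlap $K$, each of which $Y$ misses with probability at most $\phi$. Buy $t$ independent copies of $Y$. Then, in each region, buy a cheapest set hitting the members of the family that are still missed. The expected total price is at most

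$$\left(t+K(3\phi)^t/\phi\right)p_G(y).$$

*Proof:* Fix a region. For an element $i$ of the region, the rooted sets that end just above $i$ are nested. Let $B_i$ be the smallest one that $Y$ misses with probability at most $3\phi$, if there is one. *Flag* $i$ if $B_i$ exists and all $t$ copies miss it. This has probability at most $(3\phi)^t$.

Let $S=\{i_1,\dots,i_m\}$, listed from the top, be a member of the family that all copies miss. Let $q_j$ be the probability that $Y$ misses $\{i_1,\dots,i_j\}$. Then $q_0=1$, $q_m\le\phi$, and $0\le q_{j-1}-q_j\le y_{i_j}\le\phi$. Let $a$ be the first index with $q_a\le3\phi$, so that $q_a>2\phi$.

For $j>a$ we have $B_{i_j}\subseteq\{i_1,\dots,i_{j-1}\}$, so $i_j$ is flagged. Also,

$$\sum_{j>a}y_{i_j}\ge q_a-q_m>\phi.$$

Hence the vector that equals $y_i/\phi$ on flagged elements, and zero elsewhere, gives mass at least 1 to every missed set. By Lemma 4, its price bounds the price of the repair. Take expectations and sum over the regions. ■

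*Corollary 1:* In regions of overlap $K$, all rooted sets $S$ with $x(S)\ge24\eta$ can be hit at expected price $O(\log(2K)/\eta)\,p_G(x)$.

*Proof:* Put $i$ in $Y$ independently with probability $y_i=x_i/(8\eta)$. Each such set is missed with probability at most $e^{-3}<1/8$. Use $\phi=1/8$ and $t=\lceil\log(8K)\rceil$. ■

### C. Choosing the Regions

We first treat a single path, by a laminar decomposition similar to that of [6].

*Lemma 6:* Let $Q$ be a vertical path. All vertical sets in $Q$ of mass at least $8\eta$ can be hit, in polynomial time, at price at most $p_{G\cap Q}(x)/\eta$.

*Proof:* Insert the elements of $G\cap Q$ in order of decreasing saving. Maintain a division of $Q$ into sub-paths, called cells, starting with one cell. When the inserted mass of a cell reaches $4\eta$, split the cell after its shortest prefix of inserted mass at least $2\eta$. Both new cells have inserted mass between $\eta$ and $3\eta$. The *core* of a new cell is the set of inserted elements that it contains at this moment.

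Let $S$ have threshold $\tau$ and mass at least $8\eta$. Consider the time when exactly the elements of saving at least $\tau$ have been inserted. Every cell then has inserted mass below $4\eta$, so the path of $S$ meets at least three cells and contains one of them. Thus $S$ contains a core.

The cells form a binary tree, and the cells whose cores contain a given element form a vertical path in it. The incidence matrix of cores and elements is therefore a network matrix, and is totally unimodular. Since $x/\eta$ hits every core fractionally, linear programming gives an integral solution of no greater price. ■

*Lemma 7:* Let $\mathcal S$ be a family of vertical sets. In polynomial time one can deterministically choose regions and a subfamily $\mathcal S_0$ with the following properties.

1. All of $\mathcal S_0$ can be hit in polynomial time at expected price $O(\eta^{-2})p_G(x)$.
2. Every other $S\in\mathcal S$ contains a set $S'$, rooted or empty, with $x(S\setminus S')\le32\eta$ or $x(S')\ge1/\eta$.

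The overlap can be made at most (a) $\max\{1,2^{-1/\eta}\log n\}$. If $\mathcal S$ uses only $H$ thresholds, it can instead be made at most (b) $H(\eta^{-2}+1)$.

*Proof:* (a) Let $F=2^{1/\eta}$. For a link $e$, let $\lambda(e)$ be the integer part of the logarithm of the number of leaves below $e$. This value does not increase downward, and at most one child link of $e$ shares it. So the links split into *chains*, the maximal vertical paths of constant $\lambda$. The *band* of $e$ is $\lfloor\lambda(e)/F\rfloor$.

For each link whose band differs from that of its parent, form a region from this link and everything below it. Each link lies in at most $(\log n)/F$ regions. For each first link of a chain, form an *auxiliary* region from this link and the links below it in the same band. The auxiliary regions have overlap $F$.

Split $S\in\mathcal S$ into three parts: $S_1$ in the first chain of its path, $S_2$ in the rest of the first band, and the remainder $S_3$. Unless they are empty, $S_2$ is rooted in an auxiliary region and $S_3$ is rooted in a region.

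Put $S$ in $\mathcal S_0$ if $x(S_1)\ge8\eta$ or $x(S_2)\ge24\eta$. Lemma 6, applied to each chain, and Corollary 1 with $K=F$ give property 1. For the other sets take $S'=S_3$.

(b) Take $\mathcal S_0=\emptyset$, and construct regions for each threshold $\tau$ separately. Let $a(v)$ be the mass of the elements of $G$ above node $v$ with saving at least $\tau$. Call $v$ an *anchor* if $\lfloor a(v)/\eta\rfloor$ is larger at $v$ than at its parent. The region of an anchor $v$ consists of the links below $v$ whose upper end $w$ has $a(w)<a(v)+1/\eta$. Each link lies in at most $\eta^{-2}+1$ of these regions.

Let $S$ have threshold $\tau$. If its path contains no anchor, then $x(S)<\eta$ and we take $S'=\emptyset$. Otherwise let $S'$ be the part of $S$ in the region of the first anchor on the path. The part above this anchor has mass less than $2\eta$. If the path leaves the region further down, then $x(S')\ge1/\eta$. ■

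## IV. Approximate Solution

Both algorithms begin with Section III-A, and then divide the critical pairs into groups.

- If $\log(1/\epsilon)>\sqrt{\log n}$, there is one group, with ground set $I\setminus A$. We use Lemma 7(a). In this case $\Lambda=\Omega(\log\log n)$.
- Otherwise let $H=\lceil\log(1/\epsilon)\rceil$. Group $j$ contains the pairs with $jH\le h_P<(j+1)H$. Its ground set is $\{i\notin A:2^{jH}\le s_i<2^{(j+2)H}\}$, which contains their sets $S_P$ by (1). We use Lemma 7(b).

In both cases the overlap satisfies $\log(2K)=O(\Lambda+\log(1/\eta))$. Each upgrade lies in at most two ground sets, so we may treat the groups separately.

### A. Arbitrary Sessions

Take $\eta=1/200$. By (2), the inequality $z(S_P)+\sigma_P(z)\ge1$ holds for all feasible sets $z$. We cut if $x$ violates it for some critical pair.

Otherwise $x(S_P)>190\eta$, so the part of $S_P$ on one leg has mass above $95\eta$. Apply Lemma 7 to these parts. Each either belongs to $\mathcal S_0$ or contains a rooted set of mass at least $63\eta$. Corollary 1 hits the latter sets at expected price $O(\Lambda)p_G(x)$. This is an $O(\Lambda)$-procedure, and Lemma 2 gives the following.

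*Theorem 1:* For every instance of Problem PPQ, a randomized polynomial algorithm finds an $\epsilon$-feasible partition of expected cost $O(\Lambda)$ times the optimum.

### B. Downstream Sessions

Independent sampling at rate $x$ may miss a set $S_P$ with constant probability. By (2), a distribution over feasible sets with mean $x$ misses it with probability $O(\eta)$. We shall either construct a distribution with similar miss probabilities, or cut. Lemma 5 then needs fewer samples, by a factor of order $\log(1/\eta)$.

Set $1/\eta=\max\{200,\lceil\Lambda^{1/3}\rceil\}$, and assume $N\ge16$, since smaller instances can be solved by enumeration. In the first case of the grouping, $2^{1/\eta}=\Omega(\log\log n)$. In the second, $K=O(\sqrt{\log n}\,\Lambda^{2/3})$. Thus in both cases

$$K=O(\log N/\log\log N). \tag{3}$$

*1) Removing the short legs:* For each critical pair, consider the part of $S_P$ on its short leg. This leg is empty or is one subdivided link of $T$. Viewing the subdivided links as disjoint regions, Lemma 4 hits all such parts of mass at least $\eta$, at price at most $p_G(x)/\eta$.

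For the other pairs, apply Lemma 7 to the parts on the long legs, and hit $\mathcal S_0$. Every remaining pair has a rooted or empty set $S'_P\subseteq S_P$. Call the pair *saturated* if $x(S'_P)\ge1/\eta$. An unsaturated pair satisfies

$$x(S_P\setminus S'_P)\le33\eta. \tag{4}$$

*2) A small state space:* To know which rooted sets have been hit, it suffices to remember the largest saving bought in each of $K$ regions. This could require $N^K$ states. We round the savings down by a dyadic rule adapted from quantile summaries [14].

Let $\ell=\lceil\log N\rceil$. Number the distinct savings in increasing order, and let $r(i)\in\{0,\dots,2^\ell-1\}$ be the number of $s_i$. For a link $e$ of a region $R$, let $R(e)$ be the elements of $G$ on the path from the root of $R$ through $e$.

A dyadic interval $Z$ of this range is *light at $e$* if

$$x(\{j\in R(e):r(j)\in Z\})\le\eta/\ell.$$

For $i\in G\cap R$, let $Z_i$ be the largest dyadic interval that contains $r(i)$ and is light at $i$. If there is none, let $Z_i=\{r(i)\}$. The *credit* of $i$ in $R$ is $\kappa(i)=\min Z_i\le r(i)$.

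Finally, let $\tau_e$ be the least integer $\tau\ge0$ with $x(\{j\in R(e):r(j)\ge\tau\})<1/\eta$. It does not decrease as $e$ moves down.

*Lemma 8:* For every link $e$ of $R$:

1. For every integer $\tau$, the set $\{j\in R(e):\kappa(j)<\tau\le r(j)\}$ has mass at most $\eta$.
2. The elements of $R(e)$ have $O(\ell^2/\eta^2)$ distinct credits that are at least $\tau_e$.

*Proof:* For $j$ in the set of claim 1, $Z_j$ is one of the $\ell$ non-singleton dyadic intervals that contain $\tau$. Fix such an interval $Z$. It is light at the lowest $j\in R(e)$ with $Z_j=Z$. Hence all elements of $R(e)$ with $Z_j=Z$ have total mass at most $\eta/\ell$. Summing over $Z$ proves claim 1.

For claim 2, either $Z_j$ is the whole range, or its parent interval is not light at $j$ and hence not light at $e$. If $\kappa(j)\ge\tau_e$, this parent meets $[\tau_e,\infty)$. Among the intervals of one length that are not light at $e$, at most $\ell/\eta^2$ lie inside $[\tau_e,\infty)$, and at most one more meets it. There are $\ell$ possible lengths, and each parent has two children. ■

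For $X\subseteq I$, define the *state* of $X$ at a link $e$ as follows. It has one entry for each region $R$ that contains $e$. The entry is the largest credit in $X\cap R(e)$ if this exists and is at least $\tau_e$, and is $\bot$ otherwise.

Since $\tau_e$ is monotone, the state at $e$ is determined by the state at the parent link and by whether $e\in X$. By Lemma 8 and (3), the number of possible states at a link is $(O(\log^3N))^K=N^{O(1)}$.

Let $P$ be unsaturated, with $S'_P=\{j\in R(e):r(j)\ge\tau\}$. Then $\tau\ge\tau_e$. The state at $e$ therefore tells whether $X$ hits

$$S''_P=\{j\in R(e):\kappa(j)\ge\tau\}\subseteq S'_P.$$

If $S'_P$ is empty, put $S''_P=\emptyset$. By (4) and Lemma 8, $x(S_P\setminus S''_P)\le34\eta$.

*3) The stronger relaxation:* We write the dynamic program over these states as a linear program, in the manner of [15].

*Lemma 9:* In polynomial time one can either cut, or obtain an efficiently samplable random set $Y\subseteq G$ with $\Pr[i\in Y]\le2x_i$ that misses each remaining $S'_P$ with probability at most $44\eta$.

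*Proof:* Introduce a variable $f(e,\omega,\beta)\ge0$ for each link $e$, each state $\omega$ at its parent link, and each decision $\beta\in\{0,1\}$. Let $\pi_e(\omega')$ be the sum of these variables over the pairs $(\omega,\beta)$ that lead to state $\omega'$ at $e$. Links at the root of $T$ get a fictitious parent with one state, whose $\pi$-value is 1.

For an unsaturated pair $P$, let $\mu_P$ be the sum of $\pi_e(\omega')$ over the states that indicate a miss of $S''_P$, where $e$ is the link used to define $S'_P$. If $S'_P$ is empty, let $\mu_P=1$. For a vector $z$, consider the system

$$\begin{aligned}
f(e,\omega,0)+f(e,\omega,1)&=\pi_{\mathrm{parent}(e)}(\omega)&&\text{for all }e,\omega,\\
\textstyle\sum_\omega f(e,\omega,1)&=z_e&&\text{for all }e,\\
\mu_P&\le\sigma_P(z)+z(S_P\setminus S''_P)&&\text{for unsaturated }P.
\end{aligned}\tag{5}$$

Although $x$ was used to construct (5), the system is solvable whenever $z$ is the indicator of a feasible set. Indeed, let $f$ record the states and decisions of that set. The last line then follows from (2).

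Suppose that (5) has no solution for $z=x$. Farkas' lemma gives an inequality in $z$ that holds whenever (5) is solvable and fails at $x$. The system has polynomial size, and its coefficients are $0$, $\pm1$ and $s_i/b$. A basic dual solution therefore gives a cut whose length is bounded independently of $x$.

Otherwise take a solution, and sample from the root downward. When the parent of $e$ is in state $\omega$, take decision $\beta$ with probability $f(e,\omega,\beta)/\pi_{\mathrm{parent}(e)}(\omega)$. By induction, the state at $e$ has distribution $\pi_e$. So $e$ is chosen with probability $x_e$, and an unsaturated pair has $S''_P$ missed with probability $\mu_P\le10\eta+34\eta$.

Keep only the chosen elements in $G$, and add each $i\in G$ independently with probability $x_i$. For a saturated pair, the added elements miss $S'_P$ with probability at most $e^{-1/\eta}\le\eta$. ■

*4) The algorithm:* Put $\phi=44\eta<1/3$ and $t=\lceil\log(K/\phi)/\log(1/(3\phi))\rceil$. Fig. 1 collects the steps.

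```
DOWNSTREAM(x):
1  if some i in P has s_i > D_P and x_i < 1 then cut
2  buy A, and satisfy the non-critical pairs (Lemma 3)
3  for each group of critical pairs
4      hit the short-leg parts of mass at least η (Lemma 4)
5      choose regions and hit the subfamily S_0 (Lemma 7)
6      if (5) has no solution for z = x then cut
7      buy t samples of Y, and repair each region (Lemmas 9 and 5)
8  accept, and return everything bought
```

Fig. 1. Procedure DOWNSTREAM

Line 2 has expected price $O(1/\eta)p(x)$. Lines 4 and 5 have expected price $O(\eta^{-2})p_G(x)$. By Lemma 5 with $y=2x$, line 7 has expected price at most $2(t+1)p_G(x)$. Since

$$\eta^{-2}=O(\Lambda^{2/3}),\qquad t=O\!\left(1+\frac{\log K}{\log(1/\eta)}\right)=O\!\left(\frac{\Lambda}{\log\Lambda}\right),$$

this is an $O(\Lambda/\log\Lambda)$-procedure.

**Complexity** Every step is a linear or dynamic program of polynomial size, or a simpler operation. The exponent does not depend on $D$ or $\epsilon$.

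Lemma 2 now gives the main upper bound.

*Theorem 2:* For every downstream instance of Problem PPQ, a randomized polynomial algorithm finds an $\epsilon$-feasible partition of expected cost $O(\Lambda/\log\Lambda)$ times the optimum. In particular, it can meet all bounds strictly with ratio $O(\log\log M/\log\log\log M)$, where $M=\max\{16,\min\{n,D\}\}$.

## V. Hardness of Approximation

### A. A Weighted Tree

The following tree is modeled on Burling's construction [16]. Its weights and the averaging argument adapt Walczak's bound for independent sets in Burling graphs [17].

We define rooted trees $\Gamma_r$ with $\nu_r$ nodes. Each link $e$ has a *rank* $\rho(e)\in\{1,\dots,2^r-1\}$ and a *weight* $w(e)$. The tree $\Gamma_0$ is a single node. To build $\Gamma_r$, write $\nu=\nu_{r-1}$ and proceed as follows.

1. Take an *upper* copy of $\Gamma_{r-1}$. Add $2^{r-1}$ to its ranks and halve its weights.
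2. At each of its nodes, root a *lower* copy of $\Gamma_{r-1}$. Keep its ranks and divide its weights by $2\nu$.
3. At each of the resulting $\nu^2$ nodes, attach a *new* pendant link of rank $2^{r-1}$ and weight $1/(2\nu^2)$.

By induction, $\nu_r=2^{2^r-1}$, the total weight is $r/2$, and the ranks on a vertical path are distinct.

Take a vertical path that starts with a link $e$ and ends at a node $v$. Its links of rank at least $\rho(e)$ form a *window* ending at $v$.

*Lemma 10:* A set of links of $\Gamma_{4k}$ that hits every window of size $k+1$ has weight at least $k$.

*Proof:* For a set $X$ of links of $\Gamma_r$, let $U(v)$ be the largest size of a window that ends at $v$ and avoids $X$, or zero if there is none. We prove by induction that the weight outside $X$ is at most the average of $U$ over all nodes. This is trivial for $r=0$.

Let $u$ be a node of the upper copy, let $v$ be a node of the lower copy at $u$, and let $(v,v')$ be the new link at $v$. Let $a$ be the value of $U$ at $u$ within the upper copy, and $b$ its value at $v$ within the lower copy.

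Upper ranks exceed new ranks, which exceed lower ranks. Therefore $U(v)\ge\max\{a,b\}$ and $U(v')\ge a$. If $(v,v')\notin X$, then also $U(v')\ge b+1$. In either case,

$$U(v)+U(v')\ge a+b+\mathbf 1[(v,v')\notin X].$$

Sum over the $\nu^2$ pairs $(u,v)$ and divide by $2\nu^2$. The left side becomes the average of $U$. By induction, the three terms on the right are at least the weights outside $X$ of the upper, lower and new links. This proves the claim.

A window of size greater than $k$ begins with a window of size $k+1$. So under the hypothesis of the lemma, $U\le k$ everywhere. The total weight of $\Gamma_{4k}$ is $2k$, and the lemma follows. ■

To express windows as delay bounds, give a link of rank $\rho$ two working points: delay $2^\rho$ for free, and delay zero at a price. Consider a path with distinct ranks, one of which is $\rho$. Bound its delay by

$$(\text{total delay when nothing is bought})-2^\rho. \tag{6}$$

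The links of rank below $\rho$ save less than $2^\rho$ together. Hence the bound is met exactly when some link of rank at least $\rho$ is bought.

**Note** Impose (6) for all windows of size $k+1$ in $\Gamma_{4k}$, with prices $w$. The vector $x\equiv1/(k+1)$ has price below 2. For each single pair, it is an average of sets that satisfy this pair, so it obeys all knapsack-cover inequalities. By Lemma 10 the optimum is at least $k$, while $n,D<2^{2^{4k}}$. Thus a relaxation that treats one pair at a time has gap $\Omega(\Lambda)$, and cannot give Theorem 2.

### B. The Reduction

SSEH [11] states that for every $\gamma>0$ there is a $\beta>0$ such that the following is NP-hard. Given a regular weighted graph, decide whether some vertex set of density $\beta$ has edge expansion at most $\gamma$, or all such sets have expansion at least $1-\gamma$. We use it only through a result of Manurangsi.

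*Lemma 11 ([18, Lemma 9]):* Assume SSEH. For every $\delta>0$, given a bipartite graph with sides $V_1,V_2$ of equal size, it is NP-hard to distinguish the following cases.

- YES: Some $A_1\subseteq V_1$ and $A_2\subseteq V_2$, each of density at least $1/2-\delta$, span a complete bipartite graph.
- NO: No two such sets, each of density at least $\delta$, span a complete bipartite graph.

Call two tuples in $V_1^t$ and $V_2^t$ *opposed* if they are non-adjacent in every coordinate.

*Lemma 12:* In the NO case, any $Y\subseteq V_1^t$ and $Z\subseteq V_2^t$ of density at least $t\delta$ contain an opposed pair.

*Proof:* The case $t=1$ is the hypothesis. For $t>1$, the first coordinates over which the fiber of $Y$ has density at least $(t-1)\delta$ form a set of density at least $\delta$. The same holds for $Z$. Choose a non-adjacent pair from these two sets, and apply induction to its fibers. ■

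Fix a large constant $k$, and let $\Gamma=\Gamma_{4k}$ and $\nu=\nu_{4k}$. Choose the integer $m\ge1$ and the number $\delta$ by

$$\frac{2\ln k}{k}\le2^{-m}<\frac{4\ln k}{k},\qquad\delta=\frac1{4mk\nu^2}.$$

**The tree.** A *copy* of a node of $\Gamma$ is an assignment of labels from $V_1^m$ to the links on its root path. Its parent is obtained by forgetting the last label. The link between the two is a copy of the corresponding link $e$ of $\Gamma$, and carries that last label. The copies of $e$ have rank $\rho(e)$ and share the price $w(e)$ equally.

At the lower end of each copy $\tilde e$, attach pendant *access links*, one for each tuple $(q_1,\dots,q_k)\in(V_2^m)^k$. They have rank $\rho(e)$ and equal prices, whose sum is the price of $\tilde e$. Every link has the two working points described above.

**The pairs.** Take a window $\{e,e_1,\dots,e_k\}$ of $\Gamma$, listed from the top, and a copy $\tilde e_k$ of $e_k$. This determines copies $\tilde e,\tilde e_1,\dots,\tilde e_{k-1}$ above it. Let $z=(q_1,\dots,q_k)$ be an access link at $\tilde e$ such that each $q_i$ is opposed to the label of $\tilde e_i$.

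For every such choice, bound the path from the leaf of $z$ to the lower end of $\tilde e_k$ by (6), with $\rho=\rho(e)$. This bound is met exactly when one of $z,\tilde e_1,\dots,\tilde e_k$ is bought.

The instance is downstream, and all its bounds are less than $2^{2^{4k}}$. For constant $k$ it has polynomial size. The prices can be scaled to integers of polynomial length.

*Lemma 13:* The optimum is at most $18\ln k$ in the YES case, and at least $k/4$ in the NO case.

*Proof:* In the YES case, buy each link copy whose label lies in $(V_1\setminus A_1)^m$. Also buy each access link for which no $q_i$ lies in $A_2^m$.

Suppose that the access link of a bounded path is not bought. Then some $q_i$ lies in $A_2^m$. The label of $\tilde e_i$ is opposed to $q_i$, so it has no coordinate in $A_1$, and $\tilde e_i$ is bought. The solution is therefore feasible.

Since $\delta\le1/(4m)$, we have $(1/2+\delta)^m\le2^{1-m}$ and $(1/2-\delta)^m\ge2^{-m-1}$. The total price is thus at most

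$$2k\left(2^{1-m}+(1-2^{-m-1})^k\right)\le2k\left(\frac{8\ln k}k+\frac1k\right)\le18\ln k.$$

In the NO case, take a feasible solution of price $C$. Label the links of $\Gamma$ independently and uniformly. This selects one copy of each link. Put $e$ in a set $X$ if its selected copy is bought, or if at least half of the access links at that copy are bought. By the choice of prices, $\mathbb E\,w(X)\le2C$.

Fix a window $\{e,e_1,\dots,e_k\}$, and condition on all labels except those of $e_1,\dots,e_k$. This fixes the copy $\tilde e$. If $e\notin X$, the unbought access links at $\tilde e$ form a subset of $V_2^{mk}$ of density greater than $1/2\ge mk\delta$.

By Lemma 12, with probability at least $1-mk\delta$ the labels of $e_1,\dots,e_k$ are opposed to one of these access links. In that event the corresponding path is bounded, and feasibility puts some $e_i$ in $X$. So $X$ misses the window with probability at most $mk\delta=1/(4\nu^2)$.

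There are at most $\nu^2$ windows. Hence, with probability at least $1/2$, the set $X$ hits all windows of size $k+1$. Lemma 10 gives $\mathbb E\,w(X)\ge k/2$, and so $C\ge k/4$. ■

The two cases differ by a factor of at least $k/(72\ln k)$. For a given $D$, take $k=\lfloor\frac14\log\log D\rfloor$. For a given $\epsilon$, use $1/\epsilon$ in place of $D$. All bounds are then less than $1/\epsilon$, so $\epsilon$-feasibility coincides with feasibility. This proves the lower bound.

*Theorem 3:* Assume SSEH. There is a constant $c>0$ such that, for every sufficiently large constant $D$, it is NP-hard to approximate Problem PPQ with bounds at most $D$ within

$$c\,\frac{\log\log D}{\log\log\log D}.$$

For every sufficiently small constant $\epsilon$, the same holds for finding an $\epsilon$-feasible partition, with $1/\epsilon$ in place of $D$. Both statements hold for downstream instances with two working points per link.

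## VI. Discussion

A common delay bound admits a fully polynomial approximation scheme [1]. With pairwise bounds, every constant ratio is NP-hard under SSEH, although the necessary loss grows very slowly with the precision of the requirements. For downstream sessions, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorems 2 and 3 determine the best ratio as a function of $D$: it is $\Theta(\log\log D/\log\log\log D)$. The same holds for $1/\epsilon$.

Three questions remain open.

- For arbitrary sessions, a factor $\log\Lambda$ separates Theorems 1 and 3. The sampler of Lemma 9 treats two legs independently once the state above their meeting point is fixed. It therefore cannot reproduce a distribution in which one long leg is hit whenever the other is missed.
- Theorem 3 concerns constant $D$ and $\epsilon$. It does not show that the dependence on $n$ in Theorem 2 is optimal.
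- SSEH is used only through Lemma 11. An unconditional proof of that lemma would remove the hypothesis from Theorem 3.

The constants in the algorithms are large, and we have not tried to optimize them.
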